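# Longest Common Extension under Copy and Paste in Parallel Constant Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A longest common extension (LCE) query asks how far two strings agree from two given positions. Albert showed that a common CRCW PRAM can maintain these queries in constant time with $O(n^\epsilon)$ work when single characters are inserted and deleted. That algorithm lets its data structure lag behind by $\log n\log^* n$ updates. Copying defeats this technique, because $\log n$ copies can turn one change into $n$.

We show that no lag is needed. A deterministic algorithm maintains a persistent collection of strings of length at most $n$ over an integer alphabet. An update assembles a new string from $k$ characters or fragments of old strings, given with their target positions, and all updates together may use $n$ such pieces. For any $\epsilon>0$, updates take constant time with $O(kn^\epsilon)$ work and LCE queries take constant time with $O(n^\epsilon)$ work. Polynomial work is necessary: query time $t$ requires worst-case work $\Omega(n^{1/(t+1)^2}/(t\log n)^2)$ for updates or queries, even with randomization.

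As applications, Dyck membership, equality in a free group, and square-freeness of arbitrary fragments can be maintained under splitting and concatenation. For up to $n$ operations, each takes constant time with $O(n^\epsilon)$ work.

## 1 Introduction

Many string algorithms access their input mainly through *longest common extension* (LCE) queries. Given a position in each of two strings, such a query returns the length of the longest common prefix (LCP) of the text after the positions, or of the longest common suffix (LCS) of the text before them.

**Background on Dynamic Strings.** The classical dynamic strings problem maintains a collection of strings under concatenation and splitting. The collection is *persistent*, meaning that the arguments of an update remain available. A constant number of updates can therefore delete, move or copy a fragment of any length.

Mehlhorn, Sundar and Uhrig [18] support equality tests with polylogarithmic update time, and Alstrup, Brodal and Rauhe [2] improved their bounds. Gawrychowski et al. [11] reach the optimal logarithmic time with high probability. Kempa and Kociumaka [14] give a deterministic structure. All these algorithms parse a string in logarithmically many levels, which an update repairs one after another.

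**Parallel Constant-Time Algorithms.** Albert [1] maintains LCE queries in constant time on $O(n^\epsilon)$ processors, for one string under insertions and deletions of single characters. The algorithm spreads the repair of the levels over the next $\log n\log^* n$ updates, in the spirit of the Muddling Lemma [6]. A query is cut at the positions that have changed in the meantime.

This relies on few updates changing few positions. But if we edit a string and then concatenate it with itself $d$ times in succession, the edit appears $2^d$ times. Pasting one long new text causes the same difficulty. We therefore ask: *can LCE queries be maintained in constant time if text may be copied and pasted?*

**Our Contributions.** We answer this for a general kind of update. A *piece* is a character, or a fragment of a stored string or of its reversal. An update lists pieces with their positions in the new string, and adds their concatenation to the collection.

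**Theorem 1.** *For any $\epsilon\in(0,1]$, a deterministic algorithm on a common CRCW PRAM maintains a persistent collection of strings of length at most $n$ over the alphabet $[1,n]$, under updates with at most $n$ pieces in total. In the worst case,*

- *the data structure has size $O(n^{1+\epsilon})$ and is initialized in constant time on $O(n^{1+\epsilon})$ processors,*
- *an update with $k$ pieces takes constant time on $O(kn^\epsilon)$ processors,*
- *an LCE query for any positions in any two strings takes time $O(1/\epsilon)$ on $O(n^\epsilon)$ processors, and*
- *one processor tests two stored strings for equality in constant time.*

Character edits, splitting, concatenation and copying need $O(1)$ pieces. Inserting a text of length $k$, or substituting $k$ characters at once, needs $O(k)$ pieces. Since $\epsilon$ is arbitrary, the limit of $n$ pieces can be replaced by any polynomial in $n$. For single-character edits, the structure of [1] remains smaller and has no such limit, as it does not keep old versions.

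Our second result shows that $n^\epsilon$ cannot be replaced by $n^{o(1)}$.

**Theorem 2.** *Consider a cell-probe data structure with word size $w\ge\log n$ for the problem of Theorem 1. Suppose that every update with at most two pieces probes at most $P$ cells, and that every query makes $t\ge1$ rounds of at most $P$ probes each. Then*
$$P=\Omega\!\left(\frac{n^{1/(t+1)^2}}{t^2\,w\log n}\right).$$
*This holds even if queries may err with probability $1/3$, updates only create single bits and concatenate two strings, and queries only read one character.*

A PRAM that runs for $t$ steps makes at most $t$ rounds of probes. So constant query time requires work $n^{\Omega(1)}$, and polylogarithmic work requires query time $\Omega(\sqrt{\log n/\log\log n})$. Albert [1] asks for lower bounds specific to dynamic constant-time algorithms. Theorem 2 is of this kind, although it concerns concatenation and not single-character edits.

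Copying also lets us store whole strings as auxiliary data, which gives the following.

**Theorem 3.** *For any $\epsilon>0$, a deterministic algorithm on a common CRCW PRAM maintains a persistent collection of strings of length at most $n$ over $[1,n]$, under creation of single characters, splitting and concatenation. It answers*

1. *whether a given fragment is a well-balanced bracket expression, with any number of bracket types,*
2. *whether two given fragments are equal in the free group, and*
3. *whether a given fragment is square-free.*

*For up to $n$ updates and queries in total, each takes constant time on $O(n^\epsilon)$ processors.*

For several bracket types, Schmidt et al. [21] answer the first query with $O(n^{1+\epsilon})$ work under single-character changes. Albert [1] achieves $O(n^\epsilon)$ for Dyck membership of the whole string and for squares, in both cases under substitutions (with void characters in the Dyck case).

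**Related Work.** If answers may be wrong with small probability, one can store Karp–Rabin fingerprints in a balanced tree, as noted in [1, 11]. The difficulty in Theorem 1 is to be deterministic.

Our hierarchy belongs to the family of locally consistent parsings [18, 20] and string synchronizing sets [13]. We replace their symmetry breaking by a variant of the digit-by-digit ruling set construction of Awerbuch et al. [3].

Lohrey and Natterer [16] recently placed equality and LCP of grammar-compressed strings in $\mathsf{TC}^1$. Their problem is static and allows exponentially long strings, and they use polynomial work.

The logarithmic lower bound of [11] counts probes, so it does not restrict the time of an algorithm with $\log n$ processors. Brody and Larsen [4] prove polynomial bounds for non-adaptive dynamic data structures. Our lower bound uses the epochs of Fredman and Saks [10] and eliminates one round per epoch.

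**Structure.** Section 2 outlines the algorithm and Section 3 provides definitions and tools. Sections 4, 5 and 6 treat the data structure, queries and updates. Section 7 proves the lower bound and Section 8 the applications. Appendix A solves an auxiliary problem.

## 2 Informal Description of the Algorithm

**A Hierarchy of Constant Height.** Let $b=\lceil n^{1/h}\rceil$ for a large constant $h$. On level $\ell$ we mark positions that are at least $b^\ell$ apart. Each mark is labeled with a name for its surroundings on the level below. Whether a position is marked depends only on the nearby text. Level $h$ has a single mark, whose name identifies the string.

**Choosing Marks.** Each level must increase the spacing by a factor of $b$ in constant time. Outside periodic regions, nearby positions have different names, and a name has constantly many digits in base $b$. For each digit, we first discard positions that see a smaller digit close to their left, and then those that see a larger one.

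One round can discard a chain of positions, but the digits along it are strictly monotone, so it has fewer than $b$ steps. The gaps between marks thus exceed the desired spacing by a factor of $O(b)$, which we can afford. This factor does not accumulate over the levels, because all distances are measured in the original string.

**Updates without Delay.** Deep inside a copied fragment, the new string has the same marks as the source. Only the marks near the ends of pieces are new. There are $b^{O(1)}$ of them per piece and only $h$ levels, so the update computes them immediately.

**Queries.** Two equal fragments have the same marks, except near their ends. The first mismatch on one level therefore locates the first mismatch on the next lower level up to a short window. A query follows these windows downwards.

## 3 Preliminaries

### 3.1 Model of Computation

A *common CRCW PRAM* has synchronous processors and a shared memory. Simultaneous reads are unrestricted, and simultaneous writes to one cell must agree. Words have $O(\log n)$ bits, and arithmetic on them, including division, takes one step. Work is time multiplied by the number of processors.

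We fix a constant $h\ge3$ and set
$$b=\lceil n^{1/h}\rceil,\qquad c=h+3.$$
We assume that $n$ is sufficiently large in terms of $h$. We write $\operatorname{poly}(b)$ for $O(b^C)$, where $C$ is **independent of $h$**. Hidden factors and constant running times may depend on $h$.

A computation is *cheap* if it takes constant time on $\operatorname{poly}(b)$ processors. Finding the minimum of $\operatorname{poly}(b)$ numbers by comparing all pairs is cheap. So is a $b$-ary search in a sorted array of polynomial length.

### 3.2 Definitions

**Strings.** Positions start at $0$. An integer $p\ge1$ is a *period* of $W$ if $W[i]=W[i+p]$ whenever both positions exist.

**Lemma 4.** *If $W$ has a period at most $a$, then every fragment $V$ of $W$ with $|V|\ge2a$ has the same smallest period as $W$.*

*Proof.* Let $p\le p'\le a$ be the smallest periods of $V$ and $W$. By the theorem of Fine and Wilf [8], a string of length at least $p+p'$ with periods $p$ and $p'$ has period $\gcd(p,p')$. Hence $p$ divides $p'$. As $V$ contains $p'$ consecutive symbols of $W$, the string $W$ has period $p$. ∎

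**Dynamic Collage Problem.** Theorem 1 concerns the following problem.

- *Problem:* DynamicCollage
- *Initialization:* Empty collection, alphabet $[1,n]$, bound $n$ on lengths and on the total number of pieces
- *Update:* $\mathrm{Build}(p_1,\dots,p_k)$: Add the concatenation of the pieces $p_1,\dots,p_k$.
- *Queries:*
  - $\mathrm{Char}(S,i)$: Return $S[i]$.
  - $\mathrm{Equal}(S,T)$: Is $S=T$?
  - $\mathrm{Lcp}(S,i,T,j)$: Return the length of the LCP of $S[i,|S|)$ and $T[j,|T|)$.
  - $\mathrm{Lcs}(S,i,T,j)$: Return the length of the LCS of $S[0,i)$ and $T[0,j)$.

Strings are identified by consecutive numbers, and pieces may be empty. Each piece comes with its position in the new string. For constant $k$ these positions are easily computed, but for large $k$ exact prefix sums are out of reach in constant time (see [15]).

One update may build several strings from previously stored ones. Its $k$ pieces are then sorted by target string and position.

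### 3.3 Auxiliary Problems

**Thinning.** Let $X$ be a finite linearly ordered set in which some pairs are declared *close*. Every element has a label in $[0,b^c)$, and close elements have different labels. A *chain* of $r$ steps is a sequence $y_0<\dots<y_r$ in which consecutive elements are close.

*Thinning* runs two rounds for each of the $c$ digit positions in base $b$. The first round simultaneously deletes every $x$ that has a close, still present $y<x$ with a smaller digit in this position. The second round does the same with "larger" in place of "smaller".

**Lemma 5.** *Thinning has the following properties.*

1. *No two survivors are close, and the minimum of $X$ survives.*
2. *Every $x\in X$ is the end of a chain of at most $2cb$ steps that starts at a survivor.*
3. *Whether $x$ survives depends only on the elements with a chain of at most $2c$ steps to $x$.*

*Proof.* Two close survivors would agree in every digit, and nothing can delete the minimum.

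For the second claim, consider one round and let every deleted element point to an element that caused its deletion. The digit is strictly monotone along these pointers. After fewer than $b$ steps they reach an element that survives the round. Concatenate these chains over the $2c$ rounds.

The third claim holds because each round looks one step back. ∎

**Names.** A *key* is an array of a fixed number $O(b^2)$ of words.

- *Problem:* BatchNames
- *Initialization:* Empty slots $0,\dots,N-1$, where $N\le b^c$
- *Update:* $\mathrm{Name}(\kappa_1,\dots,\kappa_r)$: Put the keys into the next $r$ slots. Return the *name* of each key, which is the smallest slot that holds it.

Names never change, and a key can be read off from its name.

**Lemma 6.** *BatchNames has a deterministic solution of size $N\operatorname{poly}(b)$ in which a batch of $r$ keys takes constant time on $r\operatorname{poly}(b)$ processors, for every $r$.*

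Appendix A contains the proof. The naming structure in [1] needs work exponential in $r$, which is too much for our batches.

## 4 Data Structure

A *layer* is a function $L:\mathbb Z\to\mathbb N\cup\{\bot\}$ with finitely many *marks*, which are the positions $i$ with $L(i)\ne\bot$. We view $L[x,y]$ as a string in which $\bot$ is an ordinary symbol. Let $a_0=1$ and $\rho_0=0$, and for $1\le\ell\le h$ let
$$a_\ell=b^\ell,\qquad d_\ell=2cb\,a_\ell,\qquad R_\ell=d_\ell+2a_\ell,\qquad \rho_\ell=\rho_{\ell-1}+R_\ell .$$
Note that $\rho_\ell=O(b^2)\,a_{\ell-1}$.

**Definition 7.** The layers $L_0,\dots,L_h$ of a string $S$ are defined as follows. We set $L_0(i)=S[i]$ for $0\le i<|S|$, and $L_0(i)=\bot$ elsewhere. For $\ell\ge1$:

1. A mark $i$ of $L_{\ell-1}$ is a *candidate* if its *view* $L_{\ell-1}[i-2a_\ell,i+2a_\ell]$ has no period at most $a_\ell$.
2. The *key* of a candidate $i$ is $L_{\ell-1}[i-2a_\ell,i+R_\ell]$. Its label is the name of that key.
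3. Candidates at distance at most $a_\ell$ are close. The marks of $L_\ell$ are the candidates that survive thinning, and $L_\ell$ maps them to their labels.

If candidates $i$ and $i+p$ have the same key, then the view of $i$ has period $p$. So close candidates have different labels, as thinning requires.

Marks of $L_\ell$ are at least $a_\ell$ apart. We encode a window of $L_\ell$ by cutting it, from its left end, into *cells* of length $a_\ell$. For each cell we store the offset and value of its mark, if it has one. This encoding is canonical, and it turns a key into an array of $O(b^2)$ words.

For a candidate $u$ with label $\nu$ on level $\ell$, we define an infinite string $\operatorname{ext}_\ell(\nu)$. It begins with $L_{\ell-1}[u,u+R_\ell]$ and continues periodically, with the smallest period of the last $2a_\ell$ of these symbols. It depends only on the key.

**Lemma 8.** *The following hold for $1\le\ell\le h$.*

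1. **Nesting:** *Every mark of $L_\ell$ is a mark of $L_{\ell-1}$. If $S$ is not empty, then $0$ is a mark of all layers and the only mark of $L_h$.*
2. **Consistency:** *$L_\ell(i)$ is a function of $L_{\ell-1}[i-R_\ell,i+R_\ell]$, and hence of $L_0[i-\rho_\ell,i+\rho_\ell]$. The function is the same for all positions and all stored strings.*
3. **Density:** *If $L_\ell$ has no mark in $[x-d_\ell,y]$, then $L_{\ell-1}[x,y]$ has a period at most $a_\ell$.*
4. **Decoding:** *If $u$ is the last mark of $L_\ell$ with $u\le x$, then $L_{\ell-1}[u,x]$ is a prefix of $\operatorname{ext}_\ell(L_\ell(u))$.*

*Proof.* We omit the index $\ell$ from $a$, $d$ and $R$.

*Nesting.* Candidates are marks of $L_{\ell-1}$. If the view of a mark $i$ has a period $p\le a$, then $i-p$ and $i+p$ are marks too. So the leftmost mark is a candidate, and it survives. Finally, $a_h\ge n$ leaves no room for a second mark in $L_h$.

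*Consistency.* By Lemma 5(3), $L_\ell(i)$ depends only on the candidates in $[i-2ca,i]$ and their keys. These are determined by $L_{\ell-1}[i-(2c+2)a,i+R]$, and $(2c+2)a\le R$.

*Density.* By Lemma 5(2), every candidate $z$ has a survivor in $[z-d,z]$. Hence $[x,y]$ contains no candidate. If it contains no mark of $L_{\ell-1}$, then $1$ is a period.

Otherwise let $i$ be such a mark, and let $p\le a$ be the smallest period of its view. Then $i+p$ is a mark. If it lies in $[x,y]$, its view also has a period at most $a$. The two views share more than $2a$ positions, so both have smallest period $p$ by Lemma 4. The same applies to $i-p$. By induction, every position of $[x,y]$ congruent to $i$ modulo $p$ has a view with period $p$. Any two positions $z,z+p\in[x,y]$ lie together in one of these views.

*Decoding.* The claim is immediate for $x\le u+R$. Otherwise $L_{\ell-1}[u+d+1,x]$ has a period at most $a$ by density. Its first $2a$ symbols are the last $2a$ symbols of the key of $u$. By Lemma 4, they have the same smallest period as the whole. ∎

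**Stored Information.** The algorithm keeps one instance of BatchNames, which contains the keys of all candidates of all stored strings. For each string it keeps only the length and the *root* $L_h(0)$. The reversal of every string is stored in the same way. No layer is stored explicitly.

## 5 Queries

Equal strings have equal roots by consistency. Conversely, the root determines all layers by nesting and decoding. So Equal just compares two roots. The other queries reconstruct parts of the layers.

**Excerpts.** The *excerpt* of a layer on an interval $J$ consists of the encoded window on $J$ and the last mark left of $J$, if any, with its value.

**Lemma 9.** *Let $|J|=O(b^2)\,a_{\ell-1}$. The excerpt of $L_{\ell-1}$ on $J$ can be computed cheaply from the excerpt of $L_\ell$ on $J$, in time independent of $h$.*

*Proof.* It suffices to find the last mark of $L_{\ell-1}$ at or before $x$, for $x=\min J-1$ and for the right end $x$ of every cell. We treat these $O(b^2)$ values in parallel.

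The given excerpt yields the last mark $u\le x$ of $L_\ell$. If there is none, then $L_{\ell-1}$ has none either, by nesting. Otherwise the desired mark lies in $[u,x]$, which is described by $\operatorname{ext}_\ell(L_\ell(u))$.

Let $W$ be the last $2a_\ell$ symbols of the key of $u$. If $x\le u+R_\ell$, or if $W$ has no mark, we read the answer from the key. Otherwise $W$ has a smallest period $p\le a_\ell$, and $p$ is the distance between two marks of $W$. We test all these distances. A test checks, for every mark $z$, that $z\pm p$ carry the same value whenever they lie in $W$. We then subtract a multiple of $p$ to move $x$ into the last $p$ positions of $W$, look up the last mark there or before, and shift it back. ∎

Every excerpt of $L_h$ is known from the root. By repeating Lemma 9, we can cheaply compute any window of $L_\ell$ of length $O(b^2)\,a_\ell$. In particular, this answers Char.

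**LCE Queries.** An Lcs query is an Lcp query on the reversals, so consider $\mathrm{Lcp}(S,i,T,j)$. Write $A_\ell(z)=L^S_\ell(i+z)$ and $B_\ell(z)=L^T_\ell(j+z)$. With $\min\emptyset=\infty$, let
$$m_\ell=\min\{z\ge\rho_\ell : A_\ell(z)\ne B_\ell(z)\}.$$
The answer is $\min(m_0,|S|-i)$, and $m_h=\infty$ by nesting.

**Lemma 10.** *If $m_{\ell-1}\ge\rho_\ell+R_\ell$, then $m_\ell\le m_{\ell-1}\le m_\ell+R_\ell$.*

*Proof.* Let $m=m_{\ell-1}$. For $\rho_\ell\le z<m-R_\ell$, the interval $[z-R_\ell,z+R_\ell]$ lies in $[\rho_{\ell-1},m)$. Consistency gives $A_\ell(z)=B_\ell(z)$, which proves the second inequality.

Suppose that $m<m_\ell$. Then $A_\ell$ and $B_\ell$ agree on $[m-R_\ell,m]$. If they have a mark there, decoding from the last one gives $A_{\ell-1}(m)=B_{\ell-1}(m)$.

If they have none, then $A_{\ell-1}[m-2a_\ell,m]$ and $B_{\ell-1}[m-2a_\ell,m]$ have periods at most $a_\ell$ by density. They share their first $2a_\ell$ symbols, so they have the same smallest period by Lemma 4. Again $A_{\ell-1}(m)=B_{\ell-1}(m)$. Both cases contradict the definition of $m$. ∎

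**Lemma 11.** *An LCE query takes $h$ cheap steps, each in time independent of $h$.*

*Proof.* Let $I_\ell=[0,2\rho_\ell]$ and $J_\ell=[m_\ell,m_\ell+\rho_\ell]$, where $J_\ell$ is empty if $m_\ell=\infty$. For $\ell=h,\dots,0$, we compute $m_\ell$ and the excerpts of $A_\ell$ and $B_\ell$ on both intervals. This is trivial for $\ell=h$.

To descend from level $\ell$, we apply Lemma 9 to both intervals. By Lemma 10, $m_{\ell-1}$ is infinite or lies in $I_\ell\cup J_\ell$. We therefore find it by comparing the new excerpts.

It remains to restrict the excerpts to the new intervals. Clearly $I_{\ell-1}\subseteq I_\ell$. Since $\rho_\ell=\rho_{\ell-1}+R_\ell$, we have $J_{\ell-1}\subseteq I_\ell$ if $m_{\ell-1}<\rho_\ell+R_\ell$, and $J_{\ell-1}\subseteq J_\ell$ otherwise. ∎

## 6 Updates

**Lemma 12.** *An update with $k$ pieces takes constant time on $k\operatorname{poly}(b)$ processors and submits $O(kb^2)$ keys to BatchNames.*

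*Proof.* We describe the work for one new string $S$. Its reversal, which consists of the mirrored pieces, and the other strings of the update are handled alongside it.

**Affected Positions.** If a piece occupies $[o,o')$ in $S$, we call $o$ and $o'$ *cuts*. A position is *$\ell$-affected* if it is within distance $\rho_\ell$ of a cut.

If $z$ is not $\ell$-affected, then $[z-\rho_\ell,z+\rho_\ell]$ lies outside $S$ or inside one copied fragment. In the first case $z$ is not a mark of any layer. In the second case, consistency shows that $L_\ell(z)$ equals the value at the corresponding position of the source. If such a $z$ is a candidate on level $\ell$, its key also equals the key in the source, and so already has a name.

The update runs stages $\ell=0,\dots,h$. Stage $\ell$ names the keys of all $\ell$-affected candidates, so that $L_\ell$ is defined. It also computes $L_\ell[o-\rho_\ell,o+\rho_\ell]$ for every cut $o$. Stage $0$ just looks up the character at each cut. A later stage performs two steps for all cuts $o$ in parallel.

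**Preparation.** We assemble $L_{\ell-1}$ on $[o-\rho_\ell-R_\ell,\ o+\rho_\ell+R_\ell]$, which has $O(b^2)$ cells.

For a cell with left end $z$, a $b$-ary search finds the last cut $o^-\le z$ and the first cut $o^+>z$, where they exist. Since $a_{\ell-1}-1\le\rho_{\ell-1}$, every $(\ell-1)$-affected position of the cell is within distance $\rho_{\ell-1}$ of $o^-$ or $o^+$. The previous stage has computed these values.

The other positions of the cell form an interval inside one fragment or outside $S$. We read them from the source with Lemma 9, or set them to $\bot$.

**Choosing Marks.** The assembled window contains the views and keys of all marks in $[o-\rho_\ell-2ca_\ell,\ o+\rho_\ell]$. We determine which of them are candidates. A period $p\le a_\ell$ of a view is a distance between two marks, so we can test all possibilities as in Lemma 9.

All cuts submit their keys in one batch, with a dummy key for each cell without a candidate. Each cut then thins its own candidates. By Lemma 5(3), the result is correct on $[o-\rho_\ell,o+\rho_\ell]$.

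After stage $h$, the window of the cut $0$ contains the root of $S$. Each stage consists of one cheap computation per cut and one application of Lemma 6 to $O(kb^2)$ keys. ∎

*Proof of Theorem 1.* All updates together submit $N=O(nb^2)$ keys, so $N\le b^c$ for large $n$. The size is $n\operatorname{poly}(b)$. The initialization clears this memory and computes the parameters. By Lemmas 11 and 12, all bounds hold with $b^C$ in place of $n^\epsilon$, for an absolute constant $C\ge3$. Choose $h=\lceil C/\epsilon\rceil$. ∎

## 7 Lower Bound

We prove Theorem 2 for Char queries on binary strings. Such a query reduces to an LCE query against the string $1$.

In the cell-probe model, the memory has $2^w$ cells of $w$ bits, nothing else is kept between operations, and computation is free. The addresses read in one round of a query may depend on the query and on the contents read in earlier rounds.

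We first run $O(\log n)$ independent copies of the structure and answer by majority. This lowers the error probability to $n^{-2}$. It multiplies $P$ by $O(\log n)$ and $w$ by $O(1)$. With these new values of $P$ and $w$, let
$$q=1000\,t^2Pw,\qquad K=q^{t+1},\qquad N_j=(qK)^j.$$
We assume $n\ge8q^{(t+1)^2}$ and derive a contradiction. This gives $q>(n/8)^{1/(t+1)^2}$, which is the claimed bound.

**Instances.** Take a tree of depth $t$ in which every inner node has $q$ groups of $K$ children. There are $N_j$ nodes of depth $j$, and each has $q$ *ports*. For $j<t$, a *choice* $f_j$ selects for every port of depth $j$ one child in the corresponding group. A choice $f_t$ selects a bit for every port of a leaf.

An *instance* is a sequence $(f_t,\dots,f_0)$. A leaf represents the string of its $q$ bits. An inner node represents the concatenation of its $q$ selected children. The root string has length $K$, and the *queries* ask for its $K$ characters.

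*Epoch $j$* builds the strings of depth $j$ in a fixed order, using $q-1$ updates per inner node or $2q-1$ per leaf. The epochs run in the order $t,\dots,0$. The updates of epoch $j$ depend only on $f_j$. In total there are at most $4qN_t=4q^{(t+1)^2}$ updates, with at most $n$ pieces.

Call an instance *good* if all its queries are answered correctly. By averaging, we can fix the random bits so that at most a fraction $1/n<2^{-(t+1)}$ of the instances is not good. Call a shorter sequence $(f_t,\dots,f_j)$ good if at least half of all choices $f_{j-1}$ extend it to a good sequence. The empty sequence is good, since otherwise more than a fraction $2^{-(t+1)}$ of the instances would not be.

**Pools.** A *pool* of depth $j$ is a product $F=F_{j-1}\times\dots\times F_0$, where each $F_i$ is a nonempty set of at most $4tK$ choices $f_i$. A node of depth $j$ is *reachable* if some member of $F$ connects it to the root through selected children.

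Let $H(j)$ be the following statement. For every good $(f_t,\dots,f_j)$ there are a pool $F$ of depth $j$ and a set $A$ of at most $6tPN_j$ addresses such that

1. every member of $F$ completes the sequence to a good instance,
2. at least $(1-\frac j{2t})N_j$ nodes of depth $j$ are reachable, and
3. in all these instances, epochs $j-1,\dots,0$ and the first $j$ rounds of every query probe only cells in $A$.

**Lemma 13.** *Assume $H(j)$ for some $j\le t$, and let $(f_t,\dots,f_{j+1})$ be good. Then there are a set $\mathcal C$ of choices $f_j$ and one pair $(F,A)$ that satisfies $H(j)$ for all of them, such that:*

- *(a) For a fixed member of $F$ and a fixed query, the first $j$ rounds read the same addresses and contents for all $f_j\in\mathcal C$.*
- *(b) $\mathcal C$ contains more than a fraction $2^{-m/(16t)}$ of all choices $f_j$, where $m$ is the number of ports at reachable nodes of depth $j$.*

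*Proof.* The *signature* of a good extension $f_j$ consists of its pool $F$, its set $A$, and the contents of $A$ directly after epoch $j$. Addresses and contents take at most $12tPwN_j$ bits. The pool takes at most
$$\sum_{i<j}4tK\cdot qN_i\cdot\lceil\log K\rceil\le8twN_j$$
bits. We pad all lists to a fixed length.

Let $\mathcal C$ be a largest class of good extensions with equal signature. It contains at least a fraction $2^{-21tPwN_j}$ of all choices. Since $m\ge qN_j/2=500t^2PwN_j$, this gives (b).

For a fixed member of $F$, epochs $j-1,\dots,0$ consist of the same updates for all $f_j\in\mathcal C$. They start from the same contents of $A$ and probe nothing else, so they run identically. Then the first $j$ rounds of each query run identically too. This gives (a). ∎

**Lemma 14.** *$H(j)$ holds for $0\le j\le t$.*

*Proof.* For $j=0$, take the empty product and $A=\emptyset$. Now assume $H(j)$ with $j<t$, and apply Lemma 13 to a good $(f_t,\dots,f_{j+1})$.

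The reachable nodes have $mK$ children. We select $F_j\subseteq\mathcal C$ greedily and call a child *covered* once a member of $F_j$ selects it. Suppose that more than a fraction $\frac1{2t}$ of these children is uncovered. For a uniformly random $f_j$, the number of newly covered children is a sum of $m$ independent indicators with mean $\mu>\frac m{2t}$. By the Chernoff bound, it is at most $\frac m{4t}$ with probability at most $e^{-\mu/8}<2^{-m/(16t)}$. By (b), some member of $\mathcal C$ covers more than $\frac m{4t}$ new children, and we add it to $F_j$.

After at most $4tK$ additions, at most a fraction $\frac1{2t}$ is uncovered. So the pool $F_j\times F$ satisfies conditions 1 and 2 of $H(j+1)$.

We add to $A$ all cells probed in epoch $j$ for a member of $F_j$. There are at most $4tK\cdot qN_j\cdot P=4tPN_{j+1}$ of them. We also add the cells that queries probe in round $j+1$. By (a), their addresses depend only on the member of $F$ and the query. So there are at most $(4tK)^jKP\le PN_{j+1}$ of them.

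Condition 3 now holds. The old set had size at most $6tPN_j\le PN_{j+1}$, so the new one has size at most $(4t+2)PN_{j+1}\le6tPN_{j+1}$. ∎

*Proof of Theorem 2.* Apply Lemma 13 with $j=t$ to the empty sequence. As $\mathcal C$ contains more than a fraction $2^{-m}$ of all choices, two of its members differ at a port of a reachable leaf. Take a member of $F$ that reaches this leaf, and the query for this bit. By (a), the query gives the same answer in both instances. But both instances are good, a contradiction. ∎

## 8 Applications

We prove Theorem 3 by evaluating fragments in infinite monoids whose elements are strings. Frandsen et al. [9] store reduced words in a balanced tree for sequential Dyck algorithms. We combine this idea with the interval tables of Schmidt et al. [21].

**Lemma 15.** *Let $\varphi$ be a homomorphism from strings to a monoid. Suppose that the images of strings of length at most $n$ are represented by $O(1)$ strings of length at most $n$ in an instance of DynamicCollage. Suppose also that $r$ images of characters, or $r$ products, can be computed together in constant time with $O(r)$ pieces on $O(rn^\delta)$ processors, for any $\delta>0$. Then $\varphi(S[i,j))$ can be maintained under the updates and within the bounds of Theorem 3.*

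*Proof.* Store each string in the leaves of a $(b,2b)$-tree, which has constant height. For every interval of its children, a node stores the length and the image of the string below that interval. Nodes are never modified, so trees can share them.

We use three primitives that create a node. The first makes a parent for a single node, and the second restricts a node to an interval of its children. Both only copy table entries. The third joins the child lists of two nodes of equal height. Each interval that crosses the seam is a product of two stored images, so this takes one batch of $O(b^2)$ products.

The usual path-copying algorithms for splitting and concatenating such trees need a number of primitives bounded in terms of the height. A fragment consists of constantly many intervals of children, found through the stored lengths. Its image thus takes constantly many products.

In total, $n$ operations use $O(nb^2)\le n^2$ pieces. We run Theorem 1 with the bound $n^2$ and choose $1/h$ and $\delta$ small enough. ∎

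### 8.1 Dyck Languages

Cancel adjacent matching brackets as long as possible. If an opening bracket is then followed directly by a closing one, the image is an absorbing element $0$. Otherwise, closing brackets followed by opening brackets remain. We store them as a pair $(C,O)$. Here $C$ lists the closing types from left to right, and $O$ lists the opening types from right to left.

To multiply $(C,O)$ by $(C',O')$, let $m=\min(|O|,|C'|)$. The product is $0$ if $\mathrm{Lcp}(O,0,C',0)<m$. Otherwise it is
$$\bigl(C\cdot C'[m,|C'|),\ \ O'\cdot O[m,|O|)\bigr).$$
A fragment is well-balanced exactly if its image is a pair of empty strings. Lemma 15 gives the first part of Theorem 3.

### 8.2 Free Groups

Here the characters are generators and their inverses. We represent a group element by its reduced word $X$ together with $X^{-1}$. In the product $XY$, exactly $m=\mathrm{Lcp}(X^{-1},0,Y,0)$ pairs cancel. The reduced word is $X[0,|X|-m)\cdot Y[m,|Y|)$, and its inverse is built in the same way. An Equal query compares two elements. This gives the second part.

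### 8.3 Squares

A *square* is a string $VV$ with $V$ not empty. We map a square-free string to itself and every other string to $0$. To multiply, we must decide whether a concatenation of two square-free strings contains a square. The layers narrow down its possible lengths.

**Lemma 16.** *If $Z[x-\rho_\ell,x+\rho_\ell]$ is a square-free fragment of a stored string $Z$, then $L_\ell$ has a mark in $[x-\rho_\ell,x]$.*

*Proof.* This is clear for $\ell=0$. For $\ell\ge1$, induction gives a mark $u\in[x-\rho_{\ell-1},x]$ of $L_{\ell-1}$. If $u$ is a candidate, then $[u-d_\ell,u]$ contains a mark of $L_\ell$, and we are done.

Otherwise $L_{\ell-1}[u,u+p)=L_{\ell-1}[u+p,u+2p)$ for some $p\le a_\ell$. Both windows begin with a mark. By decoding and nesting, they are equal on all lower layers too. Then $Z[u,u+2p)$ is a square inside the fragment, a contradiction. ∎

**Lemma 17.** *Let $Z=XY$ be stored, where $X$ and $Y$ are square-free. Deciding whether $Z$ is square-free is cheap.*

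*Proof.* Let $o=|X|$. Any square $Z[s,s+2p)$ satisfies $s<o<s+2p$. One of its halves lies in $X$ or in $Y$, so both halves are square-free.

Let $\ell$ be maximal with $3\rho_\ell<p$. Then $\ell<h$, since $\rho_h\ge|Z|$. Lemma 16 with $x=s+2\rho_\ell$ gives a mark $u\in[s+\rho_\ell,s+2\rho_\ell]$ of $L_\ell$. The interval $[u-\rho_\ell,u+\rho_\ell]$ lies in the first half, so $u+p$ is a mark by consistency. Both marks are within distance $2p\le6\rho_{\ell+1}$ of $o$.

For every $\ell<h$, we compute $L_\ell[o-6\rho_{\ell+1},o+6\rho_{\ell+1}]$ with Lemma 9. For each of the $O(b^4)$ distances $p$ between two marks, we apply the test of Main and Lorentz [17]. It checks whether
$$\mathrm{Lcs}(Z,i,Z,i+p)+\mathrm{Lcp}(Z,i,Z,i+p)\ge p$$
for some $i\in\{o-p,o\}$ with $0\le i\le|Z|-p$. A successful test exhibits a square. Conversely, the square above passes the test, since one of the two values of $i$ lies in $[s,s+p]$. ∎

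A product therefore needs one Build with two pieces and one cheap computation. Lemma 15 completes the proof of Theorem 3.

## 9 Conclusion

A hierarchy of constant height can be kept fully up to date in parallel constant time. It supports LCE queries under copying with $O(n^\epsilon)$ work per piece, for polynomially many pieces. Once strings can be concatenated, work $n^{o(1)}$ does not suffice for constant query time.

Two questions remain. For constant query time $t$, our bounds on the work are $n^{O(1/t)}$ and $n^{\Omega(1/t^2)}$, and we do not know the right exponent. Also, the lower bound needs access to arbitrary positions. If strings are only concatenated and tested for equality, can a deterministic constant-time algorithm manage with polylogarithmic work?

## A Proof of Lemma 6

Our keys are too long for integer sorting, and the comparison-based padded sorting of Chong and Ramos [5] gives only time $O(\log\log n)$ with our number of processors. We instead build a search tree without sorting, and then make it dynamic.

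### A.1 Approximate Prefix Sums

**Lemma 18** ([12, Theorem 4.2]; see [15, Proposition 2.6]). *Let $\delta>0$, and let $x_1,\dots,x_m$ be nonnegative integers of $O(\log m)$ bits. In constant time, with $O(m^{1+\delta})$ processors and memory, a common CRCW PRAM computes integers $y_0=0,y_1,\dots,y_m$ with $y_i-y_{i-1}\ge x_i$ and $y_i\le2(x_1+\dots+x_i)$.*

We pad arrays to length at least $b$. Since our arrays have polynomial length, we can choose $\delta$ with $m^\delta\le b$. Thus $m\operatorname{poly}(b)$ processors suffice for the following constant-time tasks (see [15, Section 2.2]).

- Estimate the number $z$ of selected entries of an array by a value in $[z,2z]$.
- Move these entries to an array of length at most $2z$.
- Allocate processors and memory to parallel tasks, at most doubling their total demand $m$.

### A.2 Search Tree

An *entry* is a pair of a key and its slot. Entries are distinct and ordered lexicographically, and comparing two of them is cheap. Selecting some entries as *splitters* divides the others into *gaps*, which are the maximal sets not separated by a splitter.

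The next lemma follows the usual merge-and-reduce scheme for approximate quantiles, with thinning as the reduction step.

**Lemma 19.** *Given entries in an array of length $m\le b^c$, possibly with empty cells, one can select $O(b^4)$ splitters such that every gap has at most $m/(2b)$ entries. This takes constant time on $m\operatorname{poly}(b)$ processors.*

*Proof.* Pad the array to length $b^e<bm$, where $e\le c$. Let $\theta_j=b^{j-4}$. For $j=0,\dots,e$, we process all aligned blocks $B$ of length $b^j$ in parallel. For each we select at most $2b^4+1$ splitters whose gaps in $B$ have at most $\gamma_j=2cjb\,\theta_j$ entries. For $j=0$ we select the entry, if there is one.

For $j\ge1$, let $X$ be the union of the splitters of the $b$ sub-blocks. For all $y<x$ in $X$, estimate the number of entries $z$ of $B$ with $y<z\le x$. Declare $y$ and $x$ close if the estimate is at most $\theta_j$. Thin $X$, using slots as labels, and select the survivors.

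Consecutive survivors are not close, so their true count exceeds $\theta_j/2$. Hence there are at most $2b^4+1$ survivors. We move them to an array of length $O(b^4)$.

Consider a gap $G$. If it contains elements of $X$, let $x$ be the largest. By Lemma 5(2), a chain of at most $2cb$ steps leads from a survivor to $x$. Each step spans at most $\theta_j$ entries, so $G$ has at most $2cb\,\theta_j$ entries up to $x$. The remaining entries of $G$ neither belong to $X$ nor are separated by it. They therefore lie in one gap of each sub-block. Thus $|G|\le2cb\,\theta_j+b\gamma_{j-1}=\gamma_j$.

Finally, $\gamma_e\le2c^2m/b^2\le m/(2b)$ once $b\ge4c^2$. A block of length $b^j$ needs $O(b^{10})$ estimates, each on $b^j\operatorname{poly}(b)$ processors. ∎

**Lemma 20.** *For $m\le b^c$ entries, a search tree can be built in constant time with $m\operatorname{poly}(b)$ processors and memory. Given a key, it cheaply finds the smallest slot among these entries that holds the key, if there is one.*

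*Proof.* The root stores the splitters of Lemma 19. We move each nonempty gap to an array of at most twice its size, which is at most $m/b$, and recurse on all gaps in parallel. The recursion ends after at most $c+1$ levels. The total length of the arrays grows by at most a constant factor per level.

To search for a key $\kappa$, compare $(\kappa,-1)$ with all splitters of the current node and continue in the gap into which it falls. The smallest entry above $(\kappa,-1)$ is a splitter of a visited node. We check whether its key is $\kappa$. ∎

### A.3 Names

We use the logarithmic method [7] in its worst-case form [19].

**Data Structure.** Every block of slots $[x2^j,(x+1)2^j)$ receives a search tree in a fixed region of memory. This takes $N\operatorname{poly}(b)$ space in total, since $\log N=O(b)$. The tree of a block must be finished once $(x+2)2^j$ slots are filled.

**Finding Names.** Suppose that $\sigma$ slots were filled before the current batch. Let $e_j=2^j\max(0,\lfloor\sigma/2^j\rfloor-1)$. The interval $[e_{j+1},e_j)$ consists of at most two blocks of length $2^j$, and their trees are finished. These intervals cover all filled slots except the last.

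We build one further tree for the current batch. Each key is looked up in this tree and in the $O(\log n)$ finished trees, and is compared with slot $\sigma-1$ if $\sigma>0$. Its name is the smallest slot found.

**Building the Trees.** Building the tree of a block takes constantly many steps of $2^j\operatorname{poly}(b)$ virtual processors. We keep their registers in memory and treat reading and writing as separate steps.

List all pairs of a step and a virtual processor, ordered by step. Cut this list into $2^j$ portions of size $\operatorname{poly}(b)$, and assign them in order to the slots $[(x+1)2^j,(x+2)2^j)$. After storing its keys, a batch executes the portions assigned to its slots. It does so step by step, for all blocks in parallel.

All keys of a block are present before its first portion runs, and the order of steps is respected. So every tree is correct and finished in time. Each slot has $O(\log n)$ portions, so a batch of $r$ keys takes constant time on $r\operatorname{poly}(b)$ processors. This proves Lemma 6. ∎
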